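# Choice Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the choice bandit problem of Agarwal, Johnson and Agarwal, a learner offers up to $k$ of $n$ arms and sees which one is chosen. Under the multinomial logit (MNL) model, seeing the top $m$ arms in order is known to divide the regret by $m$. We determine how much of this improvement survives, under the choice bandit regret, for arbitrary random utility models with a generalized Condorcet winner. Over models with minimum gap at least $\Delta\in(0,1/2]$, the best worst-case coefficient of $\log T$ for a strongly consistent algorithm is, up to absolute constants,

$$
n\left(1+\frac{1}{\Delta\,G_m(k)}\right),\qquad G_m(k)=\prod_{\ell\ge1}\min\{m^\ell,k\}^{2^{-\ell-1}} .
$$

For small gaps, a full ranking of $k$ arms is therefore worth a factor $\sqrt k$ in the worst case, and a top-$m$ list from $k=m^L$ arms is worth $m^{1-2^{-L}}$. The lower bound uses specially constructed i.i.d. log-concave noise, which the learner may know. The matching algorithm is efficient and needs only $n,k,m$ and $T$. It randomizes the size of the offered set to obtain a form of rank breaking that is exactly unbiased under every random utility model.

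## 1 Introduction

Choice bandits [1] extend dueling bandits from pairs to larger sets. Agarwal, Johnson and Agarwal showed that logarithmic regret requires very little structure in this problem. It suffices that one arm, the *generalized Condorcet winner*, be the likeliest choice in every set containing it. Their upper and lower bounds have order $n\log T$, as under MNL, with no explicit dependence on the set size $k$.

Their lower bound leaves richer feedback as a route to improvement. They contrast their setting with that of Saha and Gopalan [2], where the user ranks the top $m$ offered arms and the MNL regret falls to order $(n/m)\log T$. Since generality is free in the leading term when $m=1$, one might expect the factor $m$ to extend to other random utility models.

We show that it does not, and we find the correct factor. For gaps $\Delta\le 1/(2m)$, the worst-case improvement over winner feedback has the following order.

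| Feedback | Improvement |
|---|---|
| Full ranking, $m=k$ | $m^{1/2}$ |
| Top $m$ of $k=m^2$ arms | $m^{3/4}$ |
| Top $m$ of $k=m^L$ arms | $m^{1-2^{-L}}$ |

Thus, with rankings, general models are polynomially harder than MNL. The set size also matters when the list length is fixed: the full factor $m$ is recovered only once $L\ge\log_2\log m-O(1)$.

The upper bound faces two difficulties. First, the pairwise comparisons visible in a top-$m$ list can be biased against the best arm. Second, the learner does not know which set sizes are cheap. We handle both with one distribution over set sizes, under which any regret incurred is also evidence against the suboptimal arms.

**Related Work.** (1) The closest papers are [1], which treats winner feedback, and [2], which treats MNL. The regret of [2] is within constant factors of ours when the MNL weights are bounded. (2) In *pure exploration*, Saha and Gopalan [3] obtain a factor $m$ from top-$m$ feedback under i.i.d. noise, and Alovisetti et al. [4] study ranking under log-concave noise. Vojnovic and Yun [5] show that the noise determines how set size affects estimation. These works count samples, whereas our lower bound rests on the different regrets of different set sizes. (3) For $m=1$, our leading term is the familiar one for *dueling bandits* [6, 7]. (4) *Rank breaking* and its possible inconsistency are studied for parametric models in [8, 9]. Our estimator is nonparametric, and is related in spirit to debiasing by a random level [10]. (5) We borrow the identify-then-verify design from Karnin [11] and a change-of-measure inequality from [12]. Squaring recursions like ours also occur in *batched bandits* [13].

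**Organization.** Section 2 defines the problem and Section 3 states the lower bound. Sections 4 and 5 give the algorithm and its guarantee, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem Setup and Preliminaries

Fix integers $2\le k\le n$ and $1\le m\le k$. Asymptotic notation $O,\Omega,\Theta$ hides only absolute constants.

**Random utility models (RUMs).** A RUM is any distribution over rankings of $[n]$. On trial $t$ the learner plays a nonempty set $S_t$ with $|S_t|\le k$. A fresh ranking is drawn, and the learner sees the first $\min\{m,|S_t|\}$ members of $S_t$ in order. Let $P_{i|S}$ be the probability that $i$ is first in $S$.

An *IID-RUM* ranks arms by decreasing utility $U_i=v_i+\epsilon_i$, with i.i.d. noise $\epsilon_i\sim\mathcal D$. Gumbel noise gives MNL.

**Definition 1** ([1]). *A model satisfies the generalized Condorcet condition (GCC), with winner $i^*$, if $P_{i^*|S}>P_{i|S}$ whenever $i^*\in S$ and $i\in S\setminus\{i^*\}$.*

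An IID-RUM with a noise density and a unique largest weight satisfies GCC [1, Lemma 1].

**Regret Notion.** As in [1], the regret is $R(T)=\sum_{t\le T}r(S_t)$, where, with $s=|S\setminus\{i^*\}|$,

$$
r(S)=\sum_{i\in S}\big(P_{i^*|S\cup\{i^*\}}-P_{i|S\cup\{i^*\}}\big)=(s+1)P_{i^*|S\cup\{i^*\}}-1. \tag{2.1}
$$

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $(P_{i^*|S}-P_{i|S})/(P_{i^*|S}+P_{i|S})$ over playable $S\ni i^*$ and $i\in S\setminus\{i^*\}$. The *pairwise gap* of arm $i$ is $\Delta_i=r(\{i\})$. In the analysis we label the suboptimal arms so that $\Delta_1\le\dots\le\Delta_{n-1}$. Note that $\Delta_1\ge\Delta_{\min}$.

Algorithms may know $T$. An algorithm is *strongly consistent* on a class if $\mathbf E[R(T)]=o(T^a)$ for every $a>0$ and every GCC model in the class.

**The Gain Function.** Both of our bounds use the following quantity.

**Definition 2.** *For $K\ge1$, let $G_m(K)=\prod_{\ell\ge1}\min\{m^\ell,K\}^{2^{-\ell-1}}$.*

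The function $G_m$ is nondecreasing with values in $[1,m]$, and $G_m(K)/\sqrt K$ is nonincreasing. Summing the exponents gives $G_m(K)=\sqrt K$ for $K\le m$, and $G_m(m^L)=m^{1-2^{-L}}$.

Put $s_\ell=\min\{m^\ell,K\}$ for $\ell\ge0$. The *ladder* for $K$ is the nonincreasing sequence $\mu_\ell=s_\ell/s_{\ell-1}$, $\ell\ge1$. Its *tail gains* $\gamma_\ell=\prod_{j\ge1}\mu_{\ell+j}^{2^{-j}}$ are nonincreasing, eventually equal to $1$, and satisfy

$$
\gamma_{\ell-1}^2=\mu_\ell\gamma_\ell. \tag{2.2}
$$

Telescoping gives $\gamma_0=G_m(K)$. The *rounded ladder* replaces each $\mu_\ell$ by $\lfloor\mu_\ell\rfloor$. At most one entry changes, so its tail gains satisfy (2.2) with $G_m(K)/\sqrt2\le\gamma_0\le G_m(K)$.

## 3 A Fundamental Lower Bound

Call an IID-RUM with noise $\mathcal D$ *$c$-hard* if every algorithm that is strongly consistent on the IID-RUMs with noise $\mathcal D$ has $\liminf_T\mathbf E[R(T)]/\log T\ge c$ on it. The algorithm may be tailored to $\mathcal D$.

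**Theorem 1.** *(a) For every $\Delta\in(0,1/2]$, some IID-RUM with log-concave noise and $\Delta_{\min}\ge\Delta$ is $c$-hard with*

$$
c=\Omega\left(n\Big(1+\frac1{\Delta\,G_m(k)}\Big)\right).
$$

*(b) Let $1\le J\le n-1$ and $G=G_m(\min\{J,k\})$. For any $0<\Delta_1\le\dots\le\Delta_{n-1}\le1/(10G)$, some IID-RUM with log-concave noise and exactly these pairwise gaps is $c$-hard with*

$$
c=\frac1{2000\,G}\sum_{i\le J}\frac1{\Delta_i}.
$$

**Discussion.** Here is the intuition for $m=k$. Suppose the winner's relative advantage is $\Delta$ in pairs and $\rho\Delta$ in sets of size $k$, so that a large set costs about $\rho\Delta/k$ per arm. The pairwise comparisons in its ranking supply information $\Delta^2$ per arm, which improves on dueling by a factor $k/\rho$. The first position supplies information $(\rho\Delta)^2/k$ per arm, which improves on dueling by a factor $\rho$. At $\rho=\sqrt k$, neither source gains more than $\sqrt k$.

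When $m<k$, the same conflict arises between every two set sizes that differ by a factor $m$. Our noise balances all these conflicts through (2.2).

## 4 Algorithm

Under MNL one can count the pairwise comparisons visible in each list. This fails under GCC.

**Example 1.** *Take four arms. Place $i^*$ first with probability $3/8$ and third otherwise, and order the rest uniformly. In sets of sizes $2,3,4$, arm $i^*$ wins with probabilities $7/12,\ 3/8,\ 3/8$, so GCC holds. A top-2 list of all four arms shows $i^*$ above a given arm with probability $3/8$. It shows the reverse with the larger probability $5/12$.*

**Probes.** Fix an anchor $a$ and a set $A\not\ni a$ of active arms. An *$s$-menu* is $\{a\}\cup B$, where $B$ is a uniformly random $s$-subset of $A$.

Let $s\ge1$ and $1\le\mu\le m$ be integers with $\mu s\le\min\{|A|,k-1\}$. The procedure $\mathrm{Probe}(s,\mu)$ uses one trial to do the work of about $\mu$ plays of an $s$-menu. It first selects a size $b$ and a function $w$ on $\{0,\dots,b-1\}$.

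If $\mu\le3$, it takes $b=s$ and $w(c)=\mu\mathbb 1[c=0]$. Otherwise it sets $\mathcal I=\{j\in\mathbb Z:\mu/2\le j\le\mu-1\}$ and tosses a fair coin.

- On heads, $b=\mu s$ and
$$
w(c)=\frac{2\,|\{j\in\mathcal I:j>c\}|}{|\mathcal I|}\cdot\frac{\binom{b-s}{c}}{\binom{b-1}{c}} .
$$
- On tails, $b$ is uniform on $\{s+1,\dots,\mu s\}$, $w$ vanishes outside $\mathcal I$, and for $c\in\mathcal I$,
$$
w(c)=\frac{2\mu(\mu-1)s^2}{b\,|\mathcal I|}\cdot\frac{\binom{b-s-1}{c-1}}{\binom{b-1}{c}} .
$$

It then plays a $b$-menu $\{a\}\cup B$. For $i\in B$, let $c_i$ count the arms of $B$ ranked above both $a$ and $i$. With $\kappa=1/128$, the score of $i$ is $X_i=\kappa w(c_i)$ if $a$ is above $i$, and $X_i=-\kappa w(c_i)$ otherwise. Arms outside $B$ score zero.

The scores are observable. Indeed, $w(c_i)\ne0$ implies $c_i\le m-1$, so the better of $a$ and $i$ appears in the list, at position $c_i+1$.

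**Mixed probes.** Take the rounded ladder for some $K\le\min\{|A|,k-1\}$, and let $\Gamma=\sum_{\ell\ge1}2^{-\ell}\gamma_\ell$. A mixed probe proceeds as follows.

1. Draw a level $\ell\ge1$ with probability $2^{-\ell}\gamma_\ell/\Gamma$.
2. Set $b_0=1$. For $1\le j<\ell$, draw $b_j$ from the size distribution of $\mathrm{Probe}(b_{j-1},\mu_j)$, without playing.
3. Run $\mathrm{Probe}(b_{\ell-1},\mu_\ell)$, whose size we call $b_\ell$, and return $Y_i=X_i/\gamma_{\ell-1}$.

This is well defined because $\mu_jb_{j-1}\le\mu_1\cdots\mu_j\le K$.

**Screening.** The procedure $\mathrm{Screen}(\eta)$ plays every pair once per sweep. After sweep $u$, it stops and returns an arm if that arm's average margin (wins minus losses, divided by $u$) against every other arm exceeds $\sqrt{2\log(2nu^2/\eta)/u}$.

**Algorithm 1** (Ladder). Execution ends when $T$ trials have been used.

1. Set $\Lambda=3\log(2nT)$, $a\leftarrow\mathrm{Screen}(1/(n^2\Lambda))$ and $A\leftarrow[n]\setminus\{a\}$.
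2. While $A\neq\emptyset$, begin *phase* $p=\lfloor\log_2|A|\rfloor$. Reset $Z_i=Q_i=0$ for all $i$, and repeat the following while $|A|\ge2^p$.
   - Run a mixed probe with $K=\min\{2^p,k-1\}$.
   - For $i\in A$, add $Y_i$ to $Z_i$ and $Y_i^2$ to $Q_i$. Let $\rho_i=3\sqrt{Q_i\Lambda}+4\Lambda$.
   - If some $i\in A$ has $Z_i<-\rho_i$, *reject* the anchor: set $a\leftarrow\mathrm{Screen}(1/(nT))$ and go to step 3.
   - Remove from $A$ every $i$ with $Z_i>\rho_i$.
3. Play $\{a\}$ on all remaining trials.

Each trial takes expected time polynomial in $n$.

## 5 Regret Analysis

**Theorem 2.** *On every RUM satisfying GCC, Ladder has*

$$
\mathbf E[R(T)]=O\left(\frac{n^2\log(n/\Delta_1)}{\Delta_1^2}+\log T\sum_{j=1}^{n-1}\Big(1+\frac1{\Delta_j\,G_m(\min\{j,k\})}\Big)\right).
$$

*If $\Delta_{\max}\le1/(2G_m(k))$, the sum may also be replaced by $(n/m+\log m)\,\Delta_{\max}/\Delta_1^2$.*

**Corollary 1.** *Consider the infimum, over algorithms strongly consistent on all GCC RUMs, of the worst-case value of $\limsup_T\mathbf E[R(T)]/\log T$.*

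*(a) Over GCC RUMs with $\Delta_{\min}\ge\Delta$, where $\Delta\le1/2$, it is $\Theta\big(n(1+1/(\Delta G_m(k)))\big)$.*

*(b) Over GCC RUMs with prescribed pairwise gaps, all at most $1/(10G_m(k))$, it is within a factor $O(\log 2m)$ of the sum in Theorem 2.*

**Discussion.** The second bound in Theorem 2 shows that Ladder also exploits MNL instances. Take $m=k=n$, with all pairwise gaps equal to $\Delta\le1/(10\sqrt n)$. Under MNL, its coefficient of $\log T$ is $O((\log n)/\Delta)$. On the model constructed for Theorem 1(b), every strongly consistent algorithm has coefficient $\Omega(\sqrt n/\Delta)$. These two models have identical pairwise comparison probabilities, and both have i.i.d. log-concave noise.

**Proof Ideas.** For an $s$-menu $\{a\}\cup B$ and $i\in A$, define

$$
\alpha_i(s)=\mathbf E\big[\mathbb 1[i\in B]\,P_{a|B\cup\{a\}}\big],\qquad
\beta_i(s)=\mathbf E\big[\mathbb 1[i\in B]\,P_{i|B\cup\{a\}}\big].
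$$

GCC determines the sign of $\alpha_i-\beta_i$ when $a$ or $i$ is the winner. A probe multiplies both quantities by the same factor, while keeping the scores bounded.

**Lemma 1** (Unbiased rank breaking). *Under every RUM, the scores of $\mathrm{Probe}(s,\mu)$ satisfy $|X_i|\le1$, and their positive and negative parts satisfy*

$$
\mathbf E[X_i^+]=\kappa\mu\,\alpha_i(s),\qquad \mathbf E[X_i^-]=\kappa\mu\,\beta_i(s).
$$

When $a=i^*$, level $\ell+1$ of a mixed probe therefore measures the regret of level $\ell$. The level probabilities make the total drift of the scores proportional to the expected regret plus a pairwise gap term. That extra term controls the variance. As the drift accumulates, arms are eliminated, which limits the regret.

## 6 Conclusion

Under the choice bandit regret and for small gaps, the worst-case value of top-$m$ feedback in GCC random utility models is $G_m(k)$, up to constants. Our hard noise depends on $k$ and $m$, and a fixed noise distribution may permit a larger gain. It remains open whether the factor $\log 2m$ in Corollary 1(b) can be removed. We have not optimized the additive term of Theorem 2.

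# Supplementary Material

## A Proof of Lower Bound (Theorem 1)

We begin with a standard change of measure.

**Lemma 2.** *Let $P$ be a GCC RUM. For $i\le J$, let $P^i$ be a GCC RUM with winner $i\ne i^*$, and let $\mathrm{KL}_i(S)$ be the divergence of the feedback on $S$ under $P$ from that under $P^i$. Suppose that weights $y_i>0$ satisfy $\sum_iy_i\mathrm{KL}_i(S)\le r(S)$ for all playable $S$. Then every algorithm strongly consistent on these models has $\liminf_T\mathbf E_P[R(T)]/\log T\ge\sum_iy_i$.*

*Proof.* Let $N_S$ count the plays of $S$. The inequality of [12] states that, for any $[0,1]$-valued function $F$ of the history,

$$
\sum_S\mathbf E_P[N_S]\,\mathrm{KL}_i(S)\ge d(\mathbf E_PF,\mathbf E_{P^i}F),
$$

where $d$ is the Bernoulli divergence. Take $F=N_{\{i^*\}}/T$. Strong consistency gives $\mathbf E_PF\to1$ and $\mathbf E_{P^i}F=o(T^{a-1})$ for all $a>0$. Since $d(x,y)\ge x\log(1/y)-\log2$, the right side is at least $(1-o(1))\log T$. Multiply by $y_i$ and sum. $\square$

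### A.1 The noise

Let $K=\min\{J,k\}$ and $G=G_m(K)$, and take the unrounded ladder for $K$. Let $L$ be the number of its entries exceeding $1$, and put $a_\ell=G/\gamma_\ell$. Define

$$
\phi(z)=\max\{a_\ell:0\le\ell\le L,\ z\le1/s_\ell\}\quad(0<z\le1),\qquad \phi(z)=0\quad(z>1).
$$

Then $\phi$ is nonincreasing, lies in $[1,G]$ on $(0,1]$, and equals $G$ on $(0,1/K]$. The functions

$$
h(x)=\int_0^x\phi(z)\,dz,\qquad W(x)=\int_0^x\phi(z)^2\,dz
$$

are concave and nondecreasing. They will measure regret and information, respectively.

Since $0<h(u)\le Gu$, the map $z\mapsto\int_1^zdu/h(u)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $H$ be its inverse, so that $H'=h(H)$. Define the noise by

$$
\Pr(\epsilon\le x)=e^{-H(-x)}.
$$

The density of $-\epsilon$ is $h(H)e^{-H}$. Its logarithmic derivative $\phi(H)-h(H)$ is nonincreasing, so the noise is log-concave.

Choose $0<\delta_1\le\dots\le\delta_{n-1}\le1/(2G)$. The model $P$ has $v_{i^*}=0$ and $v_i=-\delta_i$. The alternative $P^i$ changes only $v_i$, to $+\delta_i$. For a set $S$, write $s=|S\setminus\{i^*\}|$ and $\delta(S)=\sum_{i\in S\setminus\{i^*\}}\delta_i$. We need three estimates, proved in Section A.3.

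**Lemma 3** (Balance). *For all $x>0$, $W(mx)\le G\,h(x)+2G^2/K$.*

**Lemma 4** (Regret). *If $s\ge1$, then $r(S)\ge\frac15h(1/s)\,\delta(S)$.*

**Lemma 5** (Information). *If $i\in S\setminus\{i^*\}$, then $\mathrm{KL}_i(S)\le16\,\delta_i^2\,W(m/s)$.*

### A.2 Proof of Theorem 1

We apply Lemma 2 with $y_i=1/(400G\delta_i)$. We have $\mathrm{KL}_i(S)=0$ for $i\notin S$, so we may assume $1\le s\le k$. First,

$$
\frac GK\sum_{i\in S,\ i\le J}\delta_i\le2h(1/s)\,\delta(S). \tag{A.1}
$$

If $s\le2K$, this follows from $h(1/s)\ge G/(2K)$. If $s>2K$, then $K=J$, and at least $s/2$ suboptimal arms of $S$ have index above $J$. As $h(1/s)=G/s$, the right side is then at least $G\delta_J$, while the left side is at most $G\delta_J$.

Lemmas 5 and 3, then (A.1) and Lemma 4, give

$$
\sum_{i\in S,\ i\le J}\frac{\mathrm{KL}_i(S)}{G\delta_i}
\le16\sum_{i\in S,\ i\le J}\delta_i\Big(h(1/s)+\frac{2G}K\Big)
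\le80\,h(1/s)\,\delta(S)\le400\,r(S).
$$

Hence $P$ is $c$-hard with

$$
c=\frac1{400G}\sum_{i\le J}\frac1{\delta_i}. \tag{A.2}
$$

*Part (b).* The pairwise gap is a continuous, strictly increasing function of $\delta_i$ that vanishes at zero. By Lemma 4 it is at least $\delta_i/5$ on $[0,1/(2G)]$. Each prescribed gap is therefore attained at some $\delta_i\le5\Delta_i$, and these values are correctly ordered. Now use (A.2).

*Part (a), small gaps.* Take $J=n-1$, so that $G\le G_m(k)$. Suppose $\Delta\le1/(22G)$, and set every $\delta_i$ to $\delta=11\Delta$.

For $S\ni i^*$ with $s\ge1$, Lemma 4 gives $r(S)\ge\delta/5$, because $h(1/s)\ge1/s$. By (2.1) and symmetry, $P_{i^*|S}=(1+r(S))/(s+1)$ and $P_{i|S}\le1/(s+1)$ for $i\ne i^*$. Therefore

$$
\Delta_{\min}\ge\frac{\delta/5}{2+\delta/5}\ge\Delta.
$$

Equation (A.2) gives $c=(n-1)/(4400G\Delta)$. This has the required order, since $1/(G\Delta)\ge22$.

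*Part (a), large gaps.* If $1/(22G)<\Delta\le1/2$, it suffices to obtain $c=\Omega(n)$. Use instead the log-concave noise with $-\epsilon\sim\mathrm{Exp}(1)$, and weights $v_{i^*}=0$ and $v_i=-1$.

By memorylessness, $P_{i^*|S}-P_{i|S}=1-1/e$ in every set containing both arms. So $\Delta_{\min}>1/2$ and $r(S)\ge s/2$. Let $P^i$ change $v_i$ to $+1$. The divergence between the two laws of $U_i$ is $2$, so $\mathrm{KL}_i(S)\le2\cdot\mathbb 1[i\in S]$. Lemma 2 applies with $y_i=1/4$. $\square$

### A.3 Proofs of Lemmas 3–5

*Proof of Lemma 3.* If $m=1$, then $G=1$ and $W=h$. If $K=1$, then $G=1$ and $W\le1$. In all other cases $L\ge1$ and $s_L=K$, and (2.2) gives

$$
\mu_{\ell+1}a_\ell^2=Ga_{\ell+1}.
$$

Let $z\in(1/s_{\ell+1},1/s_\ell]$ with $\ell\le L-2$. Then $\mu_{\ell+1}=m$ and $z/m\le1/s_{\ell+1}$, so $m\phi(z)^2\le G\phi(z/m)$. This also holds for $z>1$. The range $z>1/s_{L-1}$ thus contributes at most $Gh(x)$ to $W(mx)$. The remaining range contributes at most

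$$
\frac{a_{L-1}^2}{s_{L-1}}+\frac{G^2}K=\frac{\mu_La_{L-1}^2+G^2}{K}=\frac{2G^2}K.\qquad\square
$$

For the other two lemmas, rank the arms by increasing *arrival time* $\tau_i=H(-U_i)$. An arm of weight $v$ has

$$
\Pr(\tau_i>z)=e^{-\Phi_v(z)},\qquad \Phi_v(z)=H(H^{-1}(z)+v).
$$

We have $\partial_v\Phi_v=h(\Phi_v)\le G\Phi_v$. The hazard rate of the arrival time is

$$
\lambda_v(z)=\partial_z\Phi_v(z)=\frac{h(\Phi_v(z))}{h(z)}=\exp\int_0^v\phi(\Phi_t(z))\,dt .
$$

For $|v|\le1/(2G)$, it follows that

$$
\Phi_v(z)\ge e^{-1/2}z\ge z/2,\qquad |\log\lambda_v(z)|\le|v|\,\phi(z/2)\le1/2. \tag{A.3}
$$

*Proof of Lemma 4.* Let $g_i(z)=z-\Phi_{-\delta_i}(z)$. By (A.3) and concavity of $h$,

$$
g_i(z)=\int_0^{\delta_i}h(\Phi_{-t}(z))\,dt\ge\frac{\delta_i}2h(z)\ge\frac{\delta_i}2h(1/s)\min\{1,sz\}.
$$

The winner's arrival time is $\mathrm{Exp}(1)$. Let $\xi$ be exponential with rate $s+1$. With sums over $i\in S\setminus\{i^*\}$, (2.1) gives

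$$
r(S)=(s+1)\int_0^\infty e^{-(s+1)z}e^{\sum_ig_i(z)}\,dz-1\ge\sum_i\mathbf E[g_i(\xi)].
$$

Finally, $s\ge(s+1)/2$ implies $\mathbf E\min\{1,s\xi\}\ge(1-e^{-2})/2>2/5$. $\square$

*Proof of Lemma 5.* Let $\sigma$ be the $m$-th arrival time in $S\setminus\{i\}$, or $\infty$ if that set has fewer than $m$ arms. The feedback is a function of $\min\{\tau_i,\sigma\}$ and the other arrival times. The latter have the same law under $P$ and $P^i$, so we condition on them.

Write $\lambda=\lambda_{-\delta_i}$, $\lambda'=\lambda_{\delta_i}$ and $u=\log(\lambda'/\lambda)$. The log-likelihood ratio of $\min\{\tau_i,\sigma\}$ is

$$
-\mathbb 1[\tau_i<\sigma]\,u(\tau_i)+\int_0^{\min\{\tau_i,\sigma\}}(\lambda'-\lambda).
$$

We have $\lambda\le1$ and, by (A.3), $0\le u(z)\le2\delta_i\phi(z/2)\le1$. The conditional mean of the log-likelihood ratio under $P$ is therefore

$$
\int_0^\sigma\Pr(\tau_i>z)\,\lambda\,(e^u-1-u)\,dz\le\int_0^\sigma u^2\,dz\le8\delta_i^2W(\sigma/2).
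$$

By data processing, $\mathrm{KL}_i(S)\le8\delta_i^2\,\mathbf EW(\sigma/2)$.

We claim that $\mathbf EW(\sigma/2)\le W(2m/s)$. If $s<2m$, this holds because $W$ is constant on $[1,\infty)$. Suppose $s\ge2m$. By (A.3), each of the at least $s-1$ other arrival times is stochastically dominated by an exponential of rate $1/2$. Thus

$$
\mathbf E\sigma\le\sum_{j=1}^m\frac2{s-j}\le\frac{4m}s,
$$

and Jensen's inequality proves the claim. Concavity gives $W(2m/s)\le2W(m/s)$. $\square$

## B Unbiased Rank Breaking (Proof of Lemma 1)

The case $\mu\le3$ is immediate from the definitions, so let $\mu\ge4$.

**Expectation.** Fix $i\in A$ and condition on the ranking of all arms, which fixes the sign of $X_i$. Call an arm of $A\setminus\{i\}$ a *blocker* if it is above both $a$ and $i$.

List $A\setminus\{i\}$ in uniformly random order, and let $C_b$ count the blockers among the first $b-1$ entries. In a $b$-menu, arm $i$ is present with probability $b/|A|$. Given that it is present, $c_i$ has the law of $C_b$.

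Fix $j\in\mathcal I$. On the event $C_s=0$, the count either stays below $j$ through size $\mu s$, or first reaches $j$ at a unique size $b\in(s,\mu s]$. Hence

$$
\Pr(C_s=0)=\Pr(C_s=0,\ C_{\mu s}<j)+\sum_{b=s+1}^{\mu s}\Pr(C_s=0,\ C_{b-1}<C_b=j). \tag{B.1}
$$

Given $C_b=c$, the blockers occupy a uniformly random $c$-subset of the $b-1$ positions. Therefore

$$
\Pr(C_s=0\mid C_b=c)=\frac{\binom{b-s}{c}}{\binom{b-1}{c}},\qquad
\pi(b,c):=\Pr(C_s=0,\ C_{b-1}<C_b\mid C_b=c)=\frac{\binom{b-s-1}{c-1}}{\binom{b-1}{c}}.
$$

The heads branch contributes to $\mathbf E|X_i|/\kappa$ the amount

$$
\frac12\cdot\frac{\mu s}{|A|}\,\mathbf E[w(C_{\mu s})]=\frac{\mu s}{|A||\mathcal I|}\sum_{j\in\mathcal I}\Pr(C_s=0,\ C_{\mu s}<j).
$$

The tails branch with size $b$ contributes

$$
\frac1{2(\mu-1)s}\cdot\frac b{|A|}\,\mathbf E[w(C_b)]=\frac{\mu s}{|A||\mathcal I|}\sum_{j\in\mathcal I}\Pr(C_s=0,\ C_{b-1}<C_b=j).
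$$

By (B.1), the total is $\mu\cdot(s/|A|)\Pr(C_s=0)$. This is $\mu$ times the probability that an $s$-menu contains $i$ and is won by the better of $a$ and $i$. Averaging over the rankings with $a$ above $i$, and separately over those with $i$ above $a$, gives the two identities.

**Boundedness.** On heads, $w\le2$. On tails, $|\mathcal I|\ge(\mu-1)/2$ gives $w(c)\le4\mu s^2\pi(b,c)/b$, and we need only consider $b>c\ge\mu/2\ge2$.

If $s=1$, then $w\le8$. If $s\ge2$, the inequality $e^{-x}\le x^{-2}$ for $x>0$ gives

$$
\pi(b,c)=\frac c{b-1}\cdot\frac{\binom{b-s-1}{c-1}}{\binom{b-2}{c-1}}
\le\frac c{b-1}\,e^{-(s-1)(c-1)/(b-1)}
\le\frac{c\,(b-1)}{(s-1)^2(c-1)^2}\le\frac{32\,b}{s^2\mu}.
$$

So $w\le128=1/\kappa$ in every case. $\square$

## C Proof of Regret Bound for Ladder

We state three lemmas, deduce Theorem 2 and Corollary 1, and then prove the lemmas.

**Lemma 6** (Drift and variance). *A mixed probe has $|Y_i|\le1$. If $a=i^*$, then $\mathbf EY_i\ge0$ for all $i\in A$, and with $\bar\Delta=|A|^{-1}\sum_{i\in A}\Delta_i$ and $S$ the played set,*

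$$
\sum_i\mathbf EY_i=\frac\kappa2\Big(\mathbf E\,r(S)+\frac{\gamma_0\bar\Delta}\Gamma\Big),\qquad
\sum_i\mathbf EY_i^2\le\Big(1+\frac4{\gamma_0\bar\Delta}\Big)\sum_i\mathbf EY_i .
$$

*If instead $i^*\in A$, then $\mathbf EY_{i^*}\le-\kappa\Delta_1/(2n)$.*

Within a phase, let $D_i$ and $V_i$ be the running sums of the conditional expectations of $Y_i$ and $Y_i^2$ given the past.

**Lemma 7** (Concentration). *There is an event $\mathcal E$ of probability at least $1-1/(nT)$ on which $|Z_i-D_i|\le\rho_i$ and $Q_i\le2V_i+\Lambda$, for all arms throughout all phases.*

**Lemma 8** (Screening). *For $\eta\in(0,1)$, $\mathrm{Screen}(\eta)$ returns an arm other than $i^*$ with probability at most $\eta$. Its expected regret is $O(n^2\Delta_1^{-2}\log(n/(\eta\Delta_1)))$.*

### C.1 Proof of Theorem 2

In step 2 we replace each trial's regret by its conditional expectation given the past, which preserves the expected total. The complement of $\mathcal E$ contributes at most $1$, since every trial has regret at most $n$.

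**First screening.** Let $x=n^2/\Delta_1^2$. By Lemma 8 and the inequality $x\log\Lambda\le x\log x+\Lambda$, this step costs $O(x\log(n/\Delta_1)+\Lambda)$.

**Correct anchor.** Suppose that the first screening returns $i^*$ and that $\mathcal E$ holds. Since $D_i\ge0$, the anchor is never rejected, and step 3 has zero regret.

Consider the end of phase $p$, or time $T$ if the phase is unfinished. Each arm had $Z_i\le\rho_i$ before its last update, so now $Z_i\le\rho_i+1$. Hence

$$
D_i\le2\rho_i+1\le9\sqrt{V_i\Lambda}+15\Lambda. \tag{C.1}
$$

Define $f(j)=1+1/(\Delta_jG_m(\min\{j,k\}))$, which is nonincreasing, and let $j_p=\lceil2^{p-1}\rceil$. Throughout the phase, at least half of the active arms have index at least $j_p$, so $\bar\Delta\ge\Delta_{j_p}/2$. Also $K\ge\min\{j_p,k\}/2$, so $\gamma_0\ge G_m(\min\{j_p,k\})/2$.

With $D=\sum_iD_i$, Lemma 6 now gives $\sum_iV_i\le16f(j_p)D$. Fewer than $2^{p+1}$ arms are active in the phase. Summing (C.1) over them and applying Cauchy–Schwarz,

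$$
D\le36\sqrt{2^{p+1}\Lambda f(j_p)D}+15\cdot2^{p+1}\Lambda,
\qquad\text{so}\qquad D=O\big(2^p\Lambda f(j_p)\big). \tag{C.2}
$$

By Lemma 6, the regret of the phase is at most $2D/\kappa$. Monotonicity of $f$ gives $\sum_p2^pf(j_p)=O(\sum_jf(j))$. Step 2 therefore costs $O(\Lambda\sum_jf(j))$.

**Incorrect anchor.** This case has probability at most $1/(n^2\Lambda)$. On $\mathcal E$, the winner is never removed from $A$, because $D_{i^*}\le0$. So step 3 can be reached only through rejection. If a phase runs for $u$ trials without rejection, then

$$
\frac{\kappa\Delta_1u}{2n}\le-D_{i^*}\le2\rho_{i^*}\le6\sqrt{u\Lambda}+8\Lambda,
$$

so $u=O(n^2\Lambda/\Delta_1^2)$. The at most $n$ phases thus cost $O(n^4\Lambda/\Delta_1^2)$.

The second screening uses fresh samples. By Lemma 8, it and step 3 have conditional expected regret $O(x\log(nT/\Delta_1))$. After multiplication by $1/(n^2\Lambda)$, the whole case contributes $O(x\log(n/\Delta_1))$.

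Adding the contributions proves the first bound. The part $3\log(2n)$ of $\Lambda$ is absorbed in the additive term, since $\sum_jf(j)\le2n/\Delta_1$.

**Second bound.** Only the correct-anchor case changes. The hypothesis gives $\gamma_0\Delta_1\le1$, so Lemma 6 gives $\sum_iV_i\le5D/(\gamma_0\Delta_1)$. The argument for (C.2) then yields $D=O(2^p\Lambda/(\gamma_0\Delta_1))$.

Since $\Gamma\le\gamma_1=\gamma_0^2/\mu_1$, each trial adds at least $\kappa\mu_1\Delta_1/(2\gamma_0)$ to $D$. Phase $p$ therefore lasts $O(2^p\Lambda/(\mu_1\Delta_1^2))$ trials. As $\mu_1\ge\min\{m,2^p\}/2$, the phases last $O((n/m+\log m)\Lambda/\Delta_1^2)$ trials in total.

Every set played in step 2 contains $i^*$. In such a set, $\Delta_{\max}\le1/2$ implies $P_{i^*|S}-P_{i|S}\le4\Delta_{\max}P_{i|S}$. Hence $r(S)\le4\Delta_{\max}$, which completes the proof. $\square$

### C.2 Proof of Corollary 1

Ladder is strongly consistent by Theorem 2. Write $G^{(j)}=G_m(\min\{j,k\})$.

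(a) We have $G^{(j)}\ge G_m(k)\min\{1,\sqrt{j/k}\}$, so $\sum_j1/G^{(j)}\le3n/G_m(k)$. Theorem 2 therefore matches Theorem 1(a).

(b) Under the gap restriction, the sum in Theorem 2 is at most $2\sum_j1/(\Delta_jG^{(j)})$. Group the indices by $\lfloor\log_2G^{(j)}\rfloor$, which gives at most $1+\log_2m$ groups. A group with largest index $J$ contributes at most $(2/G^{(J)})\sum_{j\le J}1/\Delta_j$ to $\sum_j1/(\Delta_jG^{(j)})$. Apply Theorem 1(b) to the group that contributes most. $\square$

### C.3 Proofs of Lemmas 6–8

*Proof of Lemma 6.* Boundedness follows from Lemma 1 and $\gamma_\ell\ge1$. Regard $b_0,b_1,\dots$ as one infinite chain, independent of the level. Put

$$
d_i^\ell=\mathbf E[\alpha_i(b_\ell)-\beta_i(b_\ell)],\qquad q_i^\ell=\mathbf E[\beta_i(b_\ell)],
$$

and note that $\sum_iq_i^\ell\le1$. Lemma 1, the bound $X_i^2\le|X_i|$ and (2.2) give

$$
\mathbf EY_i=\frac\kappa\Gamma\sum_{\ell\ge1}2^{-\ell}\frac{\mu_\ell\gamma_\ell}{\gamma_{\ell-1}}\,d_i^{\ell-1}
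=\frac\kappa{2\Gamma}\sum_{\ell\ge0}2^{-\ell}\gamma_\ell\,d_i^\ell,
$$

$$
\mathbf EY_i^2\le\frac\kappa\Gamma\sum_{\ell\ge1}2^{-\ell}\frac{\mu_\ell\gamma_\ell}{\gamma_{\ell-1}^2}\big(d_i^{\ell-1}+2q_i^{\ell-1}\big)
=\frac\kappa{2\Gamma}\sum_{\ell\ge0}2^{-\ell}\big(d_i^\ell+2q_i^\ell\big).
$$

Suppose $a=i^*$. Then GCC gives $d_i^\ell\ge0$. We have $\sum_id_i^0=\bar\Delta$, and for $\ell\ge1$ the sum $\sum_id_i^\ell$ is the expected regret at level $\ell$. This proves the identity. Moreover,

$$
\sum_i\mathbf EY_i^2\le\sum_i\mathbf EY_i+\frac{2\kappa}\Gamma,
$$

and the identity bounds $2\kappa/\Gamma$ by $4(\gamma_0\bar\Delta)^{-1}\sum_i\mathbf EY_i$.

Suppose $i^*\in A$. Then $d_{i^*}^\ell\le0$ for all $\ell$, and $d_{i^*}^0=-\Delta_a/|A|$. The last claim follows from $\Gamma\le\gamma_0$. $\square$

*Proof of Lemma 7.* Fix an arm and a phase index. Set $Y_i=0$ outside that phase and whenever $i\notin A$. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $e^y\le1+2y$ for $y\in[0,1]$. Hence

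$$
\exp\big(\theta(Z_i-D_i)-\theta^2Q_i\big)\quad(|\theta|\le1/2)\qquad\text{and}\qquad\exp(Q_i-2V_i)
$$

are nonnegative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

Use $\theta=\pm2^{-j}$ for $1\le j\le T$. A union bound over arms, phases and these supermartingales gives failure probability at most $3n^2Te^{-\Lambda}\le1/(nT)$. Outside the failure event, $Q_i\le2V_i+\Lambda$ and

$$
|Z_i-D_i|\le\min_{1\le j\le T}\big(2^{-j}Q_i+2^j\Lambda\big).
$$

If $Q_i\le4\Lambda$, then $j=1$ gives at most $4\Lambda$. Otherwise, since $Q_i\le T$, some allowed $2^{-j}$ lies in $[\sqrt{\Lambda/Q_i},\,2\sqrt{\Lambda/Q_i})$, and it gives at most $3\sqrt{Q_i\Lambda}$. $\square$

*Proof of Lemma 8.* By Hoeffding's inequality, a given margin at sweep $u$ exceeds its mean by at least the threshold with probability at most $\eta/(2nu^2)$. The same holds for downward deviations. An incorrect output requires an upward deviation against $i^*$, so a union bound gives error probability at most $\eta$.

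The threshold is at most $\Delta_1/2$ for all $u\ge u_0$, where $u_0=O(\Delta_1^{-2}\log(n/(\eta\Delta_1)))$. Continuing beyond such a sweep requires a downward deviation in one of the winner's margins, which has probability at most $\eta/(2u^2)$. The expected number of sweeps is thus at most $u_0+1$, and each sweep has regret at most $n^2$. $\square$
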